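\documentclass[a4paper,11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{fact}[theorem]{Fact}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\epsilon}

\title{A Logarithmic Threshold for Truthful Allocation\\
with Almost Dichotomous Matroid Valuations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When agents have matroid rank valuations, welfare can be maximized truthfully and without money. We ask how much of this survives when each agent also has private item weights in $[1,1+\eps]$, and values a set by its heaviest independent subset. Both truthfulness and welfare are measured in expectation, and items may be left unallocated.

For markets with at most $N$ agents and $N$ items there is a threshold at $\eps\approx 1/\log N$. The best approximation ratio of a truthful mechanism tends to $1$ if and only if $\eps=o(1/\log N)$. In this range our mechanism also gives every agent, in expectation, a $1-o(1)$ fraction of her proportional share. (We make no claim about its running time.) If $\eps=\omega(1/\log N)$, and in particular for every fixed $\eps>0$, no truthful mechanism guarantees more than a $1-1/e+o(1)$ fraction of the maximum welfare. Random serial dictatorship attains $1-1/e$ up to a factor of $1+\eps$.
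\end{abstract}

\section{Introduction}

Without payments, truthfulness is rarely compatible with maximizing welfare. Submodular dichotomous valuations, which are the same as matroid rank functions (MRFs), are an exception. For these valuations the prioritized egalitarian mechanism of Babaioff, Ezra and Feige~\cite{BEF} is truthful, welfare maximizing and fair.

Exact indifference among desired items is a strong assumption. Consider research groups that share time slots on an instrument. A group can use only so many slots in total, and only so many of them at night, so the sets of slots that it can use form a matroid. It cares mostly about the number of usable slots that it gets, but it also has a slight preference for convenient hours. One would hope that such a slight preference costs a truthful mechanism only a slight loss in welfare.

The study of such perturbations was begun in~\cite{BEF}, with item values in $[1,1+\eps]$. For $n$ additive agents, $m$ items and $\eps<1/(nm^3)$, that paper gives a randomized truthful mechanism that is approximately efficient and fair. For unit-demand agents it shows that no truthful mechanism obtains substantially more than half of the maximum welfare \emph{in every realization} of its coin tosses. This says nothing about expected welfare, which leads to our question.

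\begin{quote}
Suppose that agents have arbitrary private matroids and private item weights in $[1,1+\eps]$. How small must $\eps$ be for a truthful mechanism to obtain almost the maximum welfare in expectation? Does a small constant suffice?
\end{quote}

\subsection{Our Contribution and Techniques}

An \emph{$\eps$-weighted MRF} is given by a matroid on the items and by item weights in $[1,1+\eps]$. The value of a set is the largest weight of an independent subset. This class contains the MRFs, the additive $\eps$-leveled valuations of~\cite{BEF}, and the unit-demand valuations in their impossibility example. (Their formal definition of $\eps$-dichotomous valuations gives a different class, which we treat in Appendix~\ref{app:literal}.)

A mechanism is \emph{truthful in expectation} (TIE) if no agent can increase her expected value by misreporting, whatever the others report. Let $R(N,\eps)$ be the supremum of the fractions of the maximum welfare that TIE mechanisms without money can guarantee in expectation, for $\eps$-weighted MRFs with at most $N$ agents and at most $N$ items. By~\cite{BEF}, $R(N,0)=1$.

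\begin{theorem}\label{thm:main}
Let $\eps=\eps(N)\in[0,1]$ and let $N\to\infty$.
\begin{enumerate}
\item $R(N,\eps)\to1$ if and only if $\eps\log N\to0$.
\item If $\eps\log N\to\infty$ then $\limsup R(N,\eps)\le 1-1/e$.
\item If $\eps\log N\to\infty$ and $\eps\to0$ then $R(N,\eps)\to1-1/e$, and random serial dictatorship attains this limit.
\end{enumerate}
\end{theorem}

Thus no constant $\eps>0$ suffices. On the other hand, the loss sets in only when the size of the market is exponential in $1/\eps$. The positive direction is proved by a new mechanism, which we call the \emph{priced discarding} (PD) mechanism.

\begin{theorem}\label{thm:PD}
Let $0<\eta\le\frac1{20}$ and
\begin{equation}\label{eq:eps}
0\le \eps\le\frac{\eta^{5+2/\eta}}{324\,\ln(1+nm/\eta)} .
\end{equation}
For $n$ agents with $\eps$-weighted MRFs over $m$ items, the PD mechanism with parameter $\eta$ satisfies the following.
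\begin{enumerate}
\item It is truthful in expectation.
\item If all agents are truthful, its expected welfare is at least a $1-18\eta$ fraction of the maximum welfare.
\item The expected value of a truthful agent is at least a $1-12\eta$ fraction of her proportional share.
\end{enumerate}
\end{theorem}

Truthfulness here is exact. Compared with the randomized mechanism of~\cite{BEF}, the valuations need not be additive, and the tolerance is inverse logarithmic rather than inverse polynomial. In return, our guarantees hold only in expectation, which for welfare is unavoidable. We do not claim the egalitarian properties that are available at $\eps=0$, nor a polynomial time implementation.

{\bf The impossibility result.} The weights are public and common to all agents, and the only private information is one integer that scales the quotas of an agent. An agent who claims larger quotas receives a larger bundle, from which she can pick the items that she likes best. Suppose that the mechanism allocates efficiently, and so mixes better and worse items in a bundle. To deter this lie, it must lower the value per unit of quota by $\Omega(\eps)$ whenever the quota grows by a large constant factor. A market of size $N$ has room for $\Theta(\log N)$ scales, and the losses add up.

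{\bf The mechanism.} We first ignore the weights and compute a fractional \emph{reference allocation} in an artificial market, in which agents have random priorities. Each agent then faces VCG prices that depend only on the matroids of the others, and she pays by having items discarded. The priorities are heavy tailed, so payments are small on average. Two difficulties remain.

First, discarding an item costs an agent nothing if she does not want it, or if she holds a substitute for it. We therefore split the payment among the items, and discard them in a nested way. Extra items are then useless for increasing the rank, and are worth at most $\eps$ each. This last gain is removed by keeping the whole bundle with probability roughly proportional to $(\text{its size})^{-2\eps}$, at a cost of $O(\eps\log N)$.

Second, every agent gets her best choice \emph{according to her weights}, which is not her part of the reference allocation. These choices have to be compatible item by item. We design the market so that one agent's weights move the prices only slightly, and then a logarithmic regularizer keeps her demand for every item close to the reference. This costs a second logarithm, which is added to the first rather than multiplied by it.

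\subsection{Related Work}

{\bf Dichotomous preferences:} Truthful and efficient mechanisms for dichotomous matching go back to Bogomolnaia and Moulin~\cite{BM04}. The additive case was treated in~\cite{HPPS} and the MRF case in~\cite{BEF}. Later work added group strategyproofness~\cite{BV} and further fairness criteria~\cite{VZ}. All of these results assume exact indifference. Recent work on truthfulness for leveled or additive valuations~\cite{CC,BT,BFM,MTW} concentrates on maximin shares and envy. The robustness of welfare guarantees to small perturbations was studied from an algorithmic viewpoint in~\cite{RTV}.

{\bf Size versus truthfulness:} In house allocation, random serial dictatorship matches a $1-1/e$ fraction of the maximum number of agents~\cite{KMRZ}. Krysta et al.~\cite{KMRZ} show that no universally truthful Pareto optimal mechanism beats $13/18$, and they reach $1-1/e$ under further assumptions that include non-bossiness. Bogomolnaia and Moulin~\cite{BM15} show that $1-1/e$ is optimal for envy-free ordinal mechanisms. Dughmi and Ghosh~\cite{DG} study assignment with public weights and private edges, where deterministic mechanisms cannot beat $1/2$. Our bound of $1-1/e$ holds for all TIE mechanisms and for arbitrarily weak preferences. It uses agents who demand many items, so it does not settle the house allocation problem. Its nested quotas imitate the triangular instance of Karp, Vazirani and Vazirani~\cite{KVV}; the new ingredient is the chain of deviations across scales.

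{\bf Discarding in place of payments:} Imitating VCG payments by discarding resources is the idea of the partial allocation mechanism of Cole, Gkatzelis and Goel~\cite{CGG}; see also~\cite{HR} on money burning. That mechanism may discard a constant fraction of every bundle, whereas we need the fraction to vanish. Random rescaling of bids appears, for another purpose, in~\cite{BKS}. We split payments among items by Aumann--Shapley prices~\cite{AS}.

\section{Model and Preliminaries}

There are $n\ge2$ agents and a set $M$ of $m$ indivisible items. For $x\in\mathbb R^M$ we write $x(S)=\sum_{a\in S}x_a$ and $|x|=x(M)$. The positive part $x^+$ and inequalities between vectors are coordinatewise.

\subsection{Valuations}

We identify a matroid on $M$ with its rank function $r$. An $\eps$-weighted MRF is given by a pair $(r,w)$ with $w\in[1,1+\eps]^M$, and is defined by
\[
f(S)=\max\{w(I): I\subseteq S,\ I\text{ independent}\}.
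\]
Undesired items are loops of the matroid. Note that $r(S)\le f(S)\le(1+\eps)r(S)$. The \emph{proportional share} of an agent with valuation $f$ is $f(M)/n$.

The matroid polytope $P(r)=\{x\ge0: x(S)\le r(S)\text{ for all }S\}$ is the convex hull of the indicator vectors of independent sets. We add a dummy item $0$ with $\one_0=0$. For $a,b\in M\cup\{0\}$, the \emph{move $a\to b$ is feasible at} $x\in P(r)$ if $x-h\one_a+h\one_b\in P(r)$ for all small $h>0$.

\subsection{Allocations}

An allocation consists of disjoint bundles $A_1,\dots,A_n\subseteq M$, and its welfare is $\sum_if_i(A_i)$. It is \emph{non-redundant} if every $A_i$ is independent for agent $i$. Throughout, $(O_1,\dots,O_n)$ is a non-redundant allocation of maximum total size, and $S^*$ is this size. The maximum welfare lies between $S^*$ and $(1+\eps)S^*$.

We use the following results of Edmonds on the greedy algorithm and on the matroid intersection polytope (see~\cite{Sch}).

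\begin{fact}\label{fact}
\begin{enumerate}
\item For every $y\ge0$ and every ordering of $M$ there is $\bar y\in P(r)$ with $\bar y\le y$, such that every prefix $T$ satisfies $\bar y(T)=\max\{x(T):x\in P(r),\ x\le y\}$.
\item If $x$ maximizes $\mu\cdot x$ over $P(r)$ and $t>0$, then $Z=\{a:\mu_a\ge t\}$ satisfies $x(Z)=r(Z)$.
\item If $y_i\in P(r_i)$ for all $i$ and $\sum_iy_{ia}\le1$ for all $a$, then some distribution over non-redundant allocations has $\Pr[a\in A_i]=y_{ia}$ for all $i$ and $a$.
\end{enumerate}
\end{fact}

We also use Danskin's theorem~\cite{Dan}. Suppose that $F(\lambda,x)$ and $\nabla_\lambda F$ are continuous, that $x$ ranges over a compact set, and that the maximizing $x$ is unique for every $\lambda$. Then $\max_xF(\lambda,x)$ is continuously differentiable, and its gradient is $\nabla_\lambda F$ at the maximizer.

\subsection{Mechanisms}

A mechanism is designed for given $n$, $m$ and $\eps$. It maps every profile of reported $\eps$-weighted MRFs to a distribution over allocations, and there are no payments. It has \emph{ratio} $\beta$ if on every profile its expected welfare is at least $\beta$ times the maximum welfare. Thus $R(N,\eps)$ is the supremum of those $\beta$ for which a TIE mechanism with ratio $\beta$ exists for all $n,m\le N$. It is non-increasing in $\eps$.

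\section{Below the Threshold}\label{sec:PD}

In this section we prove Theorem~\ref{thm:PD}. Fix $\eta$ and $\eps$ as in the theorem, and set
\[
s=\eta^2,\qquad \sigma=1-5\eta\ge\tfrac34,\qquad \nu=\tfrac12\eta^{1+1/\eta},\qquad \gamma=\eta/n .
\]

\subsection{The Reference Market}

The market is defined by matroids $r_1,\dots,r_n$ and \emph{priorities} $\alpha_1,\dots,\alpha_n\ge1$. The weights play no part in it. For $t\in[0,1]$ and $x\in[0,1]^M$ let
\[
\varphi(t)=\nu\Bigl(t+\frac{\ln(1+nt)}{\ln(1+n)}\Bigr),\qquad
B(x)=\sum_a\int_0^{x_a}(1-\varphi(t))\,dt .
\]
Then $0\le\varphi\le2\nu$, the function $B$ is strictly concave, and $(1-2\nu)|x|\le B(x)\le|x|$.

Given fractional bundles $x_j\in P(r_j)$, the \emph{load} of item $a$ is $\ell_a=\sum_j\alpha_j^sx_{ja}$. Its \emph{price} is $p_a=\psi(\ell_a)$, where $\psi(\ell)=((\ell/\sigma)^{1/s}-1)^+$. Hence
\begin{equation}\label{eq:load}
\ell_a\le\sigma(1+p_a)^s,\quad\text{with equality if }p_a>0 .
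\end{equation}
Let $C(\ell)=\int_0^\ell\psi$. The \emph{reference allocation} $x^*$ is the unique maximizer over $\prod_jP(r_j)$ of
\begin{equation}\label{eq:program}
\sum_j\alpha_j^{1+s}B(x_j)-\sum_aC(\ell_a),
\end{equation}
and $p^*$ is its price vector.

For an agent with priority $\alpha$, bundle $x$ and prices $q$, the \emph{surplus} of item $a$ is $\mu_a=1-\varphi(x_a)-q_a/\alpha$, and $\mu_0=0$. We call $x\in P(r)$ a \emph{$\theta$-demand} at $q$ if $\mu_b\le\mu_a+\theta$ for every move $a\to b$ that is feasible at $x$. The move $a\to0$ shows that a $\theta$-demand satisfies
\begin{equation}\label{eq:cap}
x_a>0\ \Longrightarrow\ q_a\le(1+\theta)\alpha .
\end{equation}
The gradient of~\eqref{eq:program} in $x_j$ is $\alpha_j^{1+s}$ times the surplus vector of $j$. So $x_j^*$ maximizes over $P(r_j)$ the linear function given by its own surplus vector, and in particular it is a $0$-demand at $p^*$. By~\eqref{eq:cap}, $x^*_{ja}>0$ implies $1+p_a^*\le2\alpha_j$. Together with~\eqref{eq:load} this gives
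\begin{equation}\label{eq:slack}
\sum_jx^*_{ja}\le\sum_j\Bigl(\frac{2\alpha_j}{1+p_a^*}\Bigr)^sx^*_{ja}\le2^s\sigma\le1-4\eta .
\end{equation}

The next lemma follows from the exchange property of matroid polytopes, and is proved in Appendix~\ref{app:compare}.

\begin{lemma}\label{lem:compare}
Let $x$ be a $\theta$-demand at $q$ and let $x'$ be a $\theta'$-demand at $q'$, both for the same agent, who has priority $\alpha$. Let $\Delta=q-q'$ and $\Delta_0=0$. If $x_a>x'_a$ then
\[
\varphi(x_a)-\varphi(x'_a)\le\theta+\theta'+\frac1\alpha\Bigl(\max_{b\in M\cup\{0\}}\Delta_b-\Delta_a\Bigr).
\]
\end{lemma}

Now fix an agent $i$, and suppose that she places a load $\lambda\in\mathbb R_+^M$ on the items. The best that the others can then achieve is
\[
W(\lambda)=\max_{x_j\in P(r_j),\,j\ne i}\ \sum_{j\ne i}\alpha_j^{1+s}B(x_j)-\sum_aC\Bigl(\lambda_a+\sum_{j\ne i}\alpha_j^sx_{ja}\Bigr).
\]
The maximizer is unique. Let $p(\lambda)$ be the resulting prices, at which every other agent holds a $0$-demand. The function $W$ is concave, and by Danskin's theorem it is continuously differentiable with $\nabla W=-p$. Neither $W$ nor $p$ depends on $r_i$ or $\alpha_i$, and $p(\alpha_i^sx_i^*)=p^*$.

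\begin{lemma}\label{lem:prices}
Let $q=p(\lambda)$ and $q'=p(\lambda')$. If $\max_b(q_b-q'_b)$ is positive and is attained at $a$, then
\[
\lambda_a-\lambda'_a\ge\sigma s\,(q_a-q'_a)(1+q_a)^{s-1}>0 .
\]
In particular, $\lambda\le\lambda'$ implies $p(\lambda)\le p(\lambda')$.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:compare} with $\theta=\theta'=0$, no agent $j\ne i$ holds more of $a$ under $\lambda$ than under $\lambda'$. So $\lambda_a-\lambda_a'$ is at least the difference between the two total loads on $a$. As $q_a>0$, by~\eqref{eq:load} this difference is at least $\sigma((1+q_a)^s-(1+q'_a)^s)$. The claim follows from the concavity of $t^s$.
\end{proof}

\subsection{The Priced Discarding (PD) Mechanism}

We keep agent $i$ fixed and write $\alpha=\alpha_i$. For $y\in[0,1]^M$ let
\[
\rho(y)=B(y)-\frac{W(0)-W(\alpha^sy)}{\alpha^{1+s}} .
\]
This is her benefit from $y$ minus its VCG price, measured in items. The function $\rho$ is strictly concave, $\rho(0)=0$, and $x_i^*$ maximizes it over $P(r_i)$. Its gradient is the surplus vector
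\[
\mu_a(y)=1-\varphi(y_a)-p_a(\alpha^sy)/\alpha .
\]
Define the \emph{survival rate} and the \emph{delivered amount} of item $a$ by
\[
\pi_a(y)=\int_0^1\mu_a(ty)\,dt,\qquad d_a(y)=y_a\pi_a(y).
\]
These functions are continuous and do not depend on the report of $i$. By their definition and by Lemma~\ref{lem:prices},
\begin{equation}\label{eq:shares}
|d(y)|=\rho(y),\qquad \pi_a(y)\le1,\qquad y\le y'\ \Longrightarrow\ \pi(y)\ge\pi(y').
\end{equation}

For a valuation $f$ given by $(r,w)$, let $w^*=\max_af(\{a\})$, and let
\[
\kappa(z)=\Bigl(\frac{\gamma}{\gamma+z}\Bigr)^{2\eps},\qquad
H_f(d)=\kappa(|d|)\,(\gamma w^*+w\cdot d).
\]
If $r\equiv0$ then $P(r)=\{0\}$, and all claims below about this agent are trivial. Otherwise $w^*\in[1,1+\eps]$, and at every $d\ge0$,
\begin{equation}\label{eq:grad}
\frac1{\kappa(|d|)}\cdot\frac{\partial H_f}{\partial d_a}=w_a-2\eps\,\frac{\gamma w^*+w\cdot d}{\gamma+|d|}\in[1-3\eps,\,1].
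\end{equation}
So $H_f$ is increasing on non-negative vectors.

A \emph{best request} for $f$ is a maximizer $y$ of $H_f(d(y)^+)$ over $P(r)$ that satisfies $d(y)\ge0$. To see that one exists, take any maximizer $y$ and set to zero the coordinates with $d_a(y)<0$. By~\eqref{eq:shares} the resulting $y'$ has $d(y')\ge d(y)^+$, so it is a best request.

The PD mechanism works as follows. All random draws are independent.
\begin{enumerate}
\item Every agent $i$ reports an $\eps$-weighted MRF $f_i$. Her priority is drawn with $\Pr[\alpha_i>t]=t^{-\eta}$ for $t\ge1$.
\item For every $i$, let $y_i$ be the lexicographically smallest best request for $f_i$, given the priorities and the reported matroids of the others. Let $\pi_i$ and $d_i$ be its vectors of survival rates and delivered amounts.
\item Exactly one of the following $n+1$ events takes place.
\begin{enumerate}
\item With probability $\frac1{1+\eta}$, draw a non-redundant allocation with marginals $(y_1,\dots,y_n)$, and draw $U$ uniformly from $[0,1]$. Every agent $i$ retains those of her items $a$ for which $\pi_{ia}>U$.
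\item For each $i$, with probability $\frac\gamma{1+\eta}$, agent $i$ gets one item of highest reported value and the others get nothing.
\end{enumerate}
\item Every agent $i$ keeps her bundle with probability $\kappa(|d_i|)$, and otherwise gets nothing.
\end{enumerate}

Lemma~\ref{lem:feasible} below shows that Step~3(a) can be carried out. Given the priorities, the expected value of a truthful agent is then exactly $H_{f_i}(d_i)/(1+\eta)$. Step~3(b) ensures that even an agent with a tiny request has something to lose in Step~4.

\subsection{Feasibility}

We first show that the weights perturb the optimality conditions of an agent by only $O(\eps)$.

\begin{lemma}\label{lem:demand}
A best request $y$ is a $9\eps$-demand at the prices $p(\alpha^sy)$.
\end{lemma}

\begin{proof}
By~\eqref{eq:shares}, raising one coordinate of a request by $h$ raises the delivered amount of that item by at most $h$, and raises no other delivered amount.

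Let $a\to b$ be feasible at $y$. Write $\mu=\mu(y)$, $y'=y-h\one_a+h\one_b$ and $\delta=d(y')-d(y)$. Since $|d|=\rho$, the coordinates of $\delta$ sum to $h(\mu_b-\mu_a)+o(h)$. We bound $|\delta^+|$ by passing through the point $y-h\one_a$. From this point to $y'$, the delivered amounts rise by a total of at most $h$. From this point to $y$ they also rise by at most $h$, and their net change is $h\mu_a+o(h)$, so they fall by a total of at most $h(1-\mu_a)+o(h)$. Hence
\[
|\delta^+|\le h(2-\mu_a)+o(h),
\]
and in particular $\|\delta\|_1=O(h)$.

The formula for $H_f$ defines a smooth increasing function in a neighborhood of $d(y)\ge0$. So for small $h$, the optimality of $y$ gives $H_f(d(y))\ge H_f(d(y')^+)\ge H_f(d(y)+\delta)$. By~\eqref{eq:grad}, this implies $\sum_c\delta_c-3\eps|\delta^+|\le o(h)$. Letting $h\to0$,
\[
\mu_b-\mu_a\le3\eps(2-\mu_a).
\]
If $y_a>0$, the same inequality for the move $a\to0$ shows that $\mu_a\ge-1$, as $\eps\le1/9$. Also $\mu_0=0$. Hence every feasible move has $\mu_b-\mu_a\le9\eps$.
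\end{proof}

\begin{lemma}\label{lem:feasible}
For all reports, all priorities and every item $a$, we have $\sum_iy_{ia}\le1$.
\end{lemma}

\begin{proof}
Fix $i$, and write $\theta=9\eps$ and $p=p(\alpha^sy_i)$. Then $y_i$ is a $\theta$-demand at $p$, and $x_i^*$ is a $0$-demand at $p^*$.

We first bound $D=\|p-p^*\|_\infty$. Suppose that $D>0$ and that it is attained at item $a$. Name the two pairs $(y_i,p)$ and $(x_i^*,p^*)$ as $(x,q)$ and $(x',q')$, in such a way that $q_a-q_a'=D$. By Lemma~\ref{lem:prices}, $x_a>x'_a\ge0$, and so $1+q_a\le3\alpha$ by~\eqref{eq:cap}. The same lemma now gives
\[
x_a-x'_a\ge\alpha^{-s}\sigma sD(3\alpha)^{s-1}\ge\frac{sD}{4\alpha}.
\]
On the other hand, Lemma~\ref{lem:compare} gives $\nu(x_a-x'_a)\le\varphi(x_a)-\varphi(x'_a)\le\theta$. Hence $D/\alpha\le4\theta/(\nu s)$.

Now let $a$ be any item with $y_{ia}>x^*_{ia}$. We apply Lemma~\ref{lem:compare} again, this time using the logarithmic term of $\varphi$:
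\[
\frac{\nu}{\ln(1+n)}\,\ln\frac{1+ny_{ia}}{1+nx^*_{ia}}\le\theta+\frac{2D}\alpha\le\frac{81\eps}{\nu s}.
\]
By~\eqref{eq:eps}, $81\eps\ln(1+n)\le\nu^2s\eta$. So the ratio inside the logarithm is at most $e^\eta\le1+2\eta$. It follows that $y_{ia}\le(1+2\eta)x^*_{ia}+2\eta/n$ for all $i$ and $a$. Summing over $i$ and using~\eqref{eq:slack}, we get $\sum_iy_{ia}\le(1+2\eta)(1-4\eta)+2\eta\le1$.
\end{proof}

By Fact~\ref{fact}(3), the mechanism is well defined on every profile of reports.

\subsection{Truthfulness}

\begin{lemma}\label{lem:truthful}
For every realization of the priorities, the PD mechanism is truthful in expectation.
\end{lemma}

\begin{proof}
Fix the priorities and the reports of the agents other than $i$. This fixes the functions $\pi(\cdot)$ and $d(\cdot)$. Let $f$, given by $(r,w)$, be the true valuation of $i$. Suppose that some report leads to the request $y$, which need not lie in $P(r)$. Write $\pi=\pi(y)$ and $d=d(y)\ge0$, so that $\pi_a\in[0,1]$ whenever $y_a>0$.

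Order the items by non-increasing $\pi_a$, and let $\bar y\in P(r)$, $\bar y\le y$, be given by Fact~\ref{fact}(1). Put $\bar d_a=\bar y_a\pi_a$. Then $0\le\bar d\le d$, and $\bar d\le d(\bar y)$ by~\eqref{eq:shares}.

Condition on Step~3(a) and on $U$, and let $T=\{a:\pi_a>U\}$, which is a prefix of the order. Let $x$ be the expected indicator vector of a heaviest truly independent subset of the retained bundle. The expected true value of that bundle is $w\cdot x$. The vector $x$ lies in $P(r)$, is supported on $T$, and is at most $y$. Hence $x(T)\le\bar y(T)$, and
\[
w\cdot x-\sum_{a\in T}w_a\bar y_a\le\sum_{a\in T}(w_a-1)(x_a-\bar y_a)\le\eps\min\{y(T)-\bar y(T),\ \bar y(T)\}.
\]
Average over $U$, and take Steps~3(b) and~4 into account. The expected true value of the agent, multiplied by $1+\eta$, is at most
\begin{equation}\label{eq:liar}
\kappa(|d|)\Bigl(\gamma w^*+w\cdot\bar d+\eps\min\{|d|-|\bar d|,\ |\bar d|\}\Bigr).
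\end{equation}
Let $\xi=(\gamma+|d|)/(\gamma+|\bar d|)\ge1$. The minimum in~\eqref{eq:liar} is at most $(\gamma+|\bar d|)\min\{\xi-1,1\}$. Moreover, $\gamma+|\bar d|\le\gamma w^*+w\cdot\bar d$ and $\min\{\xi-1,1\}\le2\ln\xi$. So~\eqref{eq:liar} is at most
\[
\xi^{-2\eps}(1+2\eps\ln\xi)\,H_f(\bar d)\le H_f(\bar d)\le H_f(d(\bar y)^+).
\]
As $\bar y\in P(r)$, the last term is at most the value of $H_f$ at a best request for $f$. That value is $1+\eta$ times what the agent gets by reporting truthfully.
\end{proof}

\subsection{Welfare and Proportionality}

Let $u_i=\rho(x_i^*)=\max_{y\in P(r_i)}\rho(y)$, so that $0\le u_i\le|x_i^*|$. The following lemmas concern only the reference market, with expectations taken over the priorities. They are proved in Appendix~\ref{app:welfare}.

\begin{lemma}\label{lem:pay}
For every agent $i$, $\E[u_i]\ge(1-2\eta)\,\E|x_i^*|$.
\end{lemma}

\begin{lemma}\label{lem:size}
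$\sum_i\E|x_i^*|\ge(1-13\eta)S^*$.
\end{lemma}

\begin{lemma}\label{lem:prop}
For every agent $i$, $\E[u_i]\ge(1-9\eta)\,r_i(M)/n$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:PD}]
Item~1 follows from Lemma~\ref{lem:truthful}. By~\eqref{eq:eps}, $\kappa(m)\ge1-2\eps\ln(1+nm/\eta)\ge1-\eta$. By~\eqref{eq:shares}, $u_i\le|d(x_i^*)^+|\le m$. Since $x_i^*\in P(r_i)$, the expected value of a truthful agent $i$, given the priorities, is at least
\[
\frac{H_{f_i}(d(x_i^*)^+)}{1+\eta}\ge\frac{\kappa(m)\,u_i}{1+\eta}\ge(1-2\eta)u_i .
\]
The maximum welfare is at most $(1+\eps)S^*$ and $\eps\le\eta$, so Lemmas~\ref{lem:pay} and~\ref{lem:size} give Item~2. Likewise $f_i(M)\le(1+\eps)r_i(M)$, so Lemma~\ref{lem:prop} gives Item~3.
\end{proof}

\section{At and Above the Threshold}\label{sec:lower}

\begin{theorem}\label{thm:lower}
Let $0<\eps\le1$ and let $G,K,L\ge2$ be integers. Suppose that a TIE mechanism for $\eps$-weighted MRFs with $n=K^L$ agents and $m=GLK^L$ items has ratio $\beta$.
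\begin{enumerate}
\item If $K=G^2$, then
$\displaystyle \beta\le(1+\eps)\frac L{L-1}\Bigl(1-\frac1e+\frac2G+\frac{2G^2}{\eps L}\Bigr)$.
\item If $G=2$, $K=16$ and $L$ is even, then
$\displaystyle \beta\le\frac L{L-1}\Bigl(1+\eps-\min\Bigl\{\frac1{16},\frac{\eps L}{128}\Bigr\}\Bigr)$.
\end{enumerate}
Both bounds hold even if the weights are public and common to all agents.
\end{theorem}

\subsection{Nested Quotas}

Partition the items into groups $M_1,\dots,M_G$ of $nL$ items each. The items of $M_g$ have weight $w_g=1+\eps g/G$. For an agent of \emph{type} $k\in\{0,1,2,\dots\}$, a set $S$ is independent if
\[
|S\cap(M_1\cup\dots\cup M_g)|\le gk\qquad\text{for all }g\in[G].
\]
This is a laminar matroid, whose polytope is described by the same inequalities together with $0\le x\le1$. Let $f^{(k)}$ be the resulting valuation. For $k\ge1$, the \emph{shape} of a set $S$ that is independent for type $k$ is the vector $z$ with $z_g=|S\cap M_g|/k$. It lies in
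\[
\mathcal Z=\{z\in\mathbb R_+^G: z_1+\dots+z_g\le g\text{ for all }g\}.
\]

Let $\Psi(z)=\sum_gz_g/g$. An agent who fills her quota from a single group has $\Psi=1$. The efficient allocations below use the shape $(1,\dots,1)$, for which $\Psi$ is larger. The next lemma shows that bundles with large $\Psi$ attract smaller types.

\begin{lemma}\label{lem:gain}
Let $k\ge1$, and let $S$ be independent for type $Kk$, with shape $z$. Then
\[
\frac{f^{(k)}(S)}k\ge w\cdot z+\frac\eps G\Bigl(\Psi(z)-1-\frac GK\Bigr)^+ .
\]
\end{lemma}

\begin{proof}
Let $z'\in\mathcal Z$ satisfy $z'\le Kz$. Spreading a mass of $kz'_g$ evenly over $S\cap M_g$, for every $g$, gives a point of the polytope of type $k$ that is supported on $S$. Hence $f^{(k)}(S)\ge k\,w\cdot z'$.

If $Kz_g<g$ for all $g$, then $\Psi(z)\le G/K$ and we take $z'=z$. Otherwise let $h$ be the largest index with $Kz_h\ge h$, and obtain $z'$ from $z$ by moving all the mass of the coordinates $g<h$ to coordinate $h$. Then $z'\in\mathcal Z$, and $z'\le Kz$ because $z'_h\le h\le Kz_h$. We have $w\cdot z'-w\cdot z=\frac\eps G\sum_{g<h}(h-g)z_g$, whereas
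\[
\Psi(z)=\frac{z_1+\dots+z_h}h+\sum_{g<h}\frac{h-g}{gh}z_g+\sum_{g>h}\frac{z_g}g\le1+\sum_{g<h}(h-g)z_g+\frac GK .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Draw the types $k_1,\dots,k_n$ independently. Each equals $K^l$ with probability $K^{-l}$ for $l=1,\dots,L$, and equals $0$ otherwise. The sum of the types has mean $nL$ and variance at most $2nK^L=2n^2$. Hence $\E(nL-\sum_ik_i)^+=\frac12\E|nL-\sum_ik_i|\le n$. Giving every agent $i$ the same number $k_i'\le k_i$ of items from each group yields welfare at least $G\min\{nL,\sum_ik_i\}$. So the expected maximum welfare is at least $Gn(L-1)$.

For $l=0,\dots,L$ consider the following experiment. Choose a uniformly random agent, give her type $K^l$, draw the other types as above, and run the mechanism. Let $z^l$ be the shape of a heaviest independent subset of her bundle, and put
\[
V_l=\E[w\cdot z^l],\qquad D_l=\E\bigl(\Psi(z^l)-1-G/K\bigr)^+,\qquad \bar z=\frac1L\sum_{l=1}^L\E[z^l].
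\]
When all types are random, the expected number of agents of type $K^l$ is $nK^{-l}$. So the expected welfare is $n\sum_{l\ge1}V_l$, and the expected number of allocated items of $M_g$ is at least $nL\bar z_g$. Therefore
\begin{equation}\label{eq:ratio}
\bar z_g\le1\ \text{ for all }g,\qquad
\beta\le\frac{\sum_{l=1}^LV_l}{G(L-1)}\le(1+\eps)\frac L{L-1}\cdot\frac{\sum_g\bar z_g}G .
\end{equation}
An agent of type $K^{l-1}$ may report type $K^l$. Truthfulness and Lemma~\ref{lem:gain} give
\begin{equation}\label{eq:chain}
V_{l-1}\ge V_l+\frac\eps GD_l\qquad(l=1,\dots,L).
\end{equation}
Also $V_0\le(1+\eps)G$.

{\bf Item 1.} Summing~\eqref{eq:chain} gives $\sum_{l\ge1}D_l\le2G^2/\eps$. As $\Psi$ is linear, $\Psi(\bar z)\le1+\frac1G+\frac{2G^2}{\eps L}$. Multiply the inequality $1\le(1-\frac G{eg})^++\frac G{eg}$ by $\bar z_g\le1$ and sum over $g$:
\[
\frac1G\sum_g\bar z_g\le\frac1G\sum_{g=1}^G\Bigl(1-\frac G{eg}\Bigr)^++\frac{\Psi(\bar z)}e .
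\]
The first term on the right is at most $\frac1G+\int_{1/e}^1(1-\frac1{et})\,dt=\frac1G+1-\frac2e$. Substituting in~\eqref{eq:ratio} proves Item~1.

{\bf Item 2.} Here $\Psi(z)=z_1+z_2/2$, which is at most $3/2$ on $\mathcal Z$. Let $D=\sum_{l=1}^{L/2}D_l$. Suppose first that $D\le L/16$. Then $\Psi(\bar z)\le\frac12(\frac98+\frac32)+\frac1{16}=\frac{11}8$, and so $\bar z_1+\bar z_2=\Psi(\bar z)+\bar z_2/2\le\frac{15}8$. Suppose next that $D>L/16$. Then~\eqref{eq:chain} gives $V_l\le V_0$ for all $l$, and $V_l\le V_0-\eps L/32$ for $l>L/2$. So $\frac1L\sum_{l\ge1}V_l\le2(1+\eps)-\eps L/64$. In both cases~\eqref{eq:ratio} gives the claimed bound.
\end{proof}

\subsection{Proof of the Main Theorem}

In \emph{random serial dictatorship} the agents are ordered uniformly at random. Each in turn receives the heaviest independent subset of the remaining items that is found by the greedy algorithm, with ties broken by a fixed order of the items. The following proposition is proved in Appendix~\ref{app:RSD}.

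\begin{proposition}\label{prop:RSD}
For $\eps$-weighted MRFs, random serial dictatorship is truthful for every order of the agents, and has ratio $(1-1/e)/(1+\eps)$.
\end{proposition}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
If $\eps\log N\to0$, then for every fixed $\eta$ and all large $N$, condition~\eqref{eq:eps} holds for all $n,m\le N$. By Theorem~\ref{thm:PD}, $R(N,\eps)\to1$.

For the impossibility claims, fix $G$ and $K$, and let $L$ be the largest even integer with $GLK^L\le N$. Then $L=\Theta(\log N)$. Since $R$ is non-increasing in $\eps$, we may replace $\eps$ by any smaller value.

If $\eps\log N\not\to0$, then $\eps\ge c/\log N$ along a subsequence, for some $c>0$. Theorem~\ref{thm:lower}(2), applied with $c/\log N$, shows that $R$ is eventually bounded away from $1$ along this subsequence. This proves Item~1. If $\eps\log N\to\infty$, apply Theorem~\ref{thm:lower}(1) with $\min\{\eps,1/\sqrt{\log N}\}$. It gives $\limsup R\le1-1/e+2/G$ for every $G$, which proves Item~2. Item~3 follows from Item~2 and Proposition~\ref{prop:RSD}.
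\end{proof}

\appendix

\section{Missing Proofs for the PD Mechanism}

\subsection{Comparing Two Demands}\label{app:compare}

\begin{proof}[Proof of Lemma~\ref{lem:compare}]
We first find $b\in M\cup\{0\}$, with $b=0$ or $x_b<x'_b$, such that $a\to b$ is feasible at $x$ and $b\to a$ is feasible at $x'$. This is a standard exchange property~\cite{Mur}, and we include the short argument.

Call a set $T$ tight for $x$ if $x(T)=r(T)$. Tight sets are closed under union and intersection. If no set tight for $x'$ contains $a$, take $b=0$. Otherwise let $T$ be the smallest such set, and let $Z$ be the largest set that is tight for $x$ and avoids $a$. Then
\[
x'(T)+x(Z)=r(T)+r(Z)\ge r(T\cup Z)+r(T\cap Z)\ge x(T\cup Z)+x'(T\cap Z),
\]
so $x'(T\setminus Z)\ge x(T\setminus Z)$. Since $a\in T\setminus Z$ and $x_a>x'_a$, some $b\in T\setminus Z$ has $x_b<x'_b$. Every set tight for $x$ that contains $b$ contains $a$, and every set tight for $x'$ that contains $a$ contains $b$. So both moves are feasible.

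Let $\mu$ and $\mu'$ be the surplus vectors of $(x,q)$ and $(x',q')$. Adding $\mu_b\le\mu_a+\theta$ and $\mu'_a\le\mu'_b+\theta'$ gives $\mu'_a-\mu_a\le\mu'_b-\mu_b+\theta+\theta'$. The left side equals $\varphi(x_a)-\varphi(x'_a)+\Delta_a/\alpha$. By the choice of $b$, we have $\mu'_b-\mu_b\le\Delta_b/\alpha$.
\end{proof}

\subsection{The Reference Market under Random Priorities}\label{app:welfare}

When an agent $i$ and the priorities of the others are fixed, we write $\alpha=\alpha_i$, and we write $u(t)$ for the value of $u_i$ when $\alpha_i=t$. The density of $\alpha$ is $\eta t^{-1-\eta}$ on $[1,\infty)$.

\begin{proof}[Proof of Lemma~\ref{lem:pay}]
Fix the other priorities. Let $c=B(x_i^*)-u_i=(W(0)-W(\alpha^sx_i^*))/\alpha^{1+s}\ge0$ be the VCG price of $x_i^*$. By Danskin's theorem $u$ is continuously differentiable, and
\[
\alpha u'(\alpha)=(1+s)c-s\,\frac{p^*\cdot x_i^*}\alpha\ge c-s|x_i^*|,
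\]
where the inequality uses~\eqref{eq:cap}. As $u$ is bounded and non-negative, integration by parts gives
\[
\E[\alpha u'(\alpha)]=\int_1^\infty\eta t^{-\eta}u'(t)\,dt=\eta\,\E[u(\alpha)]-\eta\,u(1)\le\eta\,\E|x_i^*| .
\]
So $\E[c]\le(\eta+s)\E|x_i^*|$, and $\E[u_i]\ge(1-2\nu-\eta-s)\E|x_i^*|$. Finally, $2\nu+s\le\eta$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:size}]
Loads are weighted by priorities, so an item can have a positive price although little of it is allocated. We first show that this effect is small. Let
\[
Y_i=\sum_ax^*_{ia}\Bigl(\Bigl(\frac{\alpha_i}{2+2p_a^*}\Bigr)^s-1\Bigr)^+
=\int_1^{\alpha_i}s\,\alpha_i^s\,t^{-1-s}\,x_i^*(\{a:2+2p_a^*<t\})\,dt .
\]
Fix $i$ and the other priorities. For $1\le t\le\alpha$, let $z$ be the restriction of $x_i^*$ to $\{a:2+2p_a^*<t\}$. Suppose that $i$ had priority $t$ and held some bundle $z'\le z$. Her load would be at most $\alpha^sx_i^*$, so by Lemma~\ref{lem:prices} the prices would be at most $p^*$. Every item in the support of $z$ would then have surplus at least $\frac12-2\nu\ge\frac13$. Integrating from $0$ to $z$ gives $u(t)\ge|z|/3$. Since $\E[\alpha^s\one_{\alpha>t}]=\eta t^{s-\eta}/(\eta-s)$, we get
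\begin{equation}\label{eq:excess}
\E[Y_i]\le\frac{3s}{\eta-s}\int_1^\infty\eta t^{-1-\eta}u(t)\,dt=\frac{3\eta}{1-\eta}\,\E[u_i]\le4\eta\,\E|x_i^*| .
\end{equation}

Now fix all priorities, and let $X=\sum_ix_i^*$ and $Y=\sum_iY_i$. There are at least $1/(2\eta)$ multiples of $\eta$ in $[0,\frac12]$. So one of them, which we call $t$, satisfies
\begin{equation}\label{eq:band}
X(\{a:t<p_a^*\le t+\eta\})\le2\eta|X| .
\end{equation}

{\bf Items of price above $t$.} By~\eqref{eq:load}, each such item satisfies $\sum_ix^*_{ia}(\alpha_i/(2+2p_a^*))^s=2^{-s}\sigma\ge1-6\eta$. Hence
\begin{equation}\label{eq:dear}
(1-6\eta)\,|\{a:p_a^*>t\}|\le X(\{a:p_a^*>t\})+Y .
\end{equation}

{\bf Items of price at most $t$.} Call agent $i$ \emph{light} if $\alpha_i\le\eta^{-1/\eta}$, that is, if $2\nu\alpha_i\le\eta$. This has probability $1-\eta$. For a light agent $i$, let $Z$ be the set of items whose surplus at $(x_i^*,p^*)$ is at least $1-2\nu-t/\alpha_i>0$. It contains all items of price at most $t$, and only items of price at most $t+\eta$. By Fact~\ref{fact}(2), $x_i^*(Z)=r_i(Z)\ge|O_i\cap Z|$. Let $O$ be the union of the sets $O_i$ of the light agents. Summing over these agents,
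\begin{equation}\label{eq:cheap}
|O\cap\{a:p_a^*\le t\}|\le X(\{a:p_a^*\le t+\eta\}).
\end{equation}

Adding~\eqref{eq:dear} and~\eqref{eq:cheap} and using~\eqref{eq:band} gives $(1-6\eta)|O|\le(1+2\eta)|X|+Y$. Taking expectations and using~\eqref{eq:excess}, we get $(1-6\eta)(1-\eta)S^*\le(1+6\eta)\E|X|$. This implies the lemma.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:prop}]
Let $I$ be a basis of $r_i$, let $y=(1-\eta)\sigma\one_I$, and let $A=\max_{j\ne i}\alpha_j$. Suppose that $i$ holds some bundle $y'\le y$, and consider the price of an item $a\in I$. If another agent holds a positive amount of $a$, the price is at most $A$ by~\eqref{eq:cap}. Otherwise the load of $a$ is at most $(1-\eta)\sigma\alpha^s$, and the price is at most $(1-\eta)^{1/s}\alpha\le e^{-1/\eta}\alpha\le\eta\alpha$. Integrating the surplus from $0$ to $y$, and using $2\nu\le\eta$,
\[
u_i\ge\rho(y)\ge(1-\eta)\sigma\,r_i(M)\,(1-2\eta-A/\alpha).
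\]
We use this bound on the event $\alpha>A$, which has probability $1/n$, and we use $u_i\ge0$ otherwise. Conditioned on this event, $\alpha/A$ is distributed like a priority, so $A/\alpha$ has expectation $\eta/(1+\eta)\le\eta$. Hence $\E[u_i]\ge(1-6\eta)(1-3\eta)\,r_i(M)/n$.
\end{proof}

\section{Random Serial Dictatorship}\label{app:RSD}

The proof is the primal-dual argument of Devanur, Jain and Kleinberg~\cite{DJK}, which was applied to unit-demand agents in~\cite{KMRZ}. We check that it carries over to matroids.

\begin{proof}[Proof of Proposition~\ref{prop:RSD}]
An agent does not influence the set of items offered to her, and a truthful report gives her a best subset of it. This proves truthfulness.

Give every agent $j$ an independent uniform time $t_j\in[0,1]$, and order the agents by time. When $j$ takes an item, credit $e^{t_j-1}$ to $j$ and $1-e^{t_j-1}$ to the item. The total credit is the number of allocated items.

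Fix an agent $i$ and the times of the others. Let $\tau_a$ be the time at which $a$ is taken in the run without $i$, with $\tau_a=1$ if it is not taken. The greedy algorithm chooses an available item exactly when it is not spanned by the available items that precede it. So an item chosen from a set is also chosen from every subset that contains it. By induction, the items remaining at any time in the run with $i$ also remain at that time in the run without $i$. Hence the credit of $a$ is at least $1-e^{\tau_a-1}$, whatever $t_i$ is.

When $i$ arrives, all items of $O_i$ with $\tau_a>t_i$ are available, so she takes at least that many items. Her expected credit is therefore at least $\sum_{a\in O_i}(e^{\tau_a-1}-1/e)$. Thus $i$ and the items of $O_i$ together have expected credit at least $(1-1/e)|O_i|$. Summing over $i$, the expected welfare is at least $(1-1/e)S^*$.
\end{proof}

\section{Valuations with Marginals in $\{0\}\cup[1,1+\eps]$}\label{app:literal}

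In~\cite{BEF}, a submodular valuation is called $\eps$-dichotomous if all its marginals lie in $\{0\}\cup[1,1+\eps]$. A weighted MRF can also have marginals in $(0,\eps]$, which arise when an item replaces a slightly lighter one. This already happens in the unit-demand example of~\cite{BEF}, where adding the item of value $1+\eps$ to the item of value $1$ has marginal $\eps$. We have followed the example rather than the definition. If the definition is taken literally, then for $\eps<1$ truthfulness and welfare are not in conflict. (We make no fairness claim here.)

\begin{proposition}
Let $\eps<1$. For normalized submodular valuations with all marginals in $\{0\}\cup[1,1+\eps]$, there is a deterministic truthful mechanism with ratio $1/(1+\eps)$.
\end{proposition}

\begin{proof}
For such a valuation $f$, let $\mathrm{cl}(S)=\{a:f(S+a)=f(S)\}$. By monotonicity and submodularity this is a closure operator, and $f(\mathrm{cl}(S))=f(S)$. If $a\in\mathrm{cl}(S+b)\setminus\mathrm{cl}(S)$, then
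\[
f(S+a+b)-f(S+a)=f(S+b)-f(S+a)\le\eps<1,
\]
so $b\in\mathrm{cl}(S+a)$. Hence $\mathrm{cl}$ is the closure operator of a matroid $r$. Moreover, $r\le f\le(1+\eps)r$, and $f(S)$ is a strictly increasing function of $\mathrm{cl}(S)$.

The mechanism outputs a non-redundant allocation whose vector of values is lexicographically largest. It is truthful, because each agent gets a best bundle among those compatible with the values of the earlier agents, and those values do not depend on her report.

It remains to show that the output has maximum size. (For $\eps=0$, compare~\cite{BCIZ}.) Suppose not. The matroid partition algorithm~\cite[Chapter~42]{Sch} then enlarges the allocation along a shortest exchange path, which leads from an unallocated item to an item outside the closure of some bundle. The new bundles are independent, one of them grows by an item, and the others keep their sizes. As the path is shortest, each of its items except the last lies in the closure of every agent's old bundle. So the closure of one bundle strictly grows, and all other closures are unchanged. This is a Pareto improvement, which contradicts lexicographic maximality.
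\end{proof}

\end{document}
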